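\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tB}{\widetilde{B}}
\renewcommand{\hat}{\widehat}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\BT}{BT}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}

\title{A Short Proof of the A Priori Error Bounds for Shifted Balanced
Truncation of Stable LTI Systems with Nonzero Initial Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Schr\"oder and Voigt introduced a variant of balanced truncation for
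asymptotically stable linear systems with nonzero initial value. If the
truncation is made at a gap in the Hankel singular values and the exponent of
their shift is not an eigenvalue of the reduced state matrix, the reduced model
is asymptotically stable and obeys an a priori error bound. Their argument
quotes the classical stability theorem and error bound of balanced truncation,
which carry most of the difficulty. We give a short proof of the full theorem
that uses neither. Its main step is one LU factorization of $sI-A$. This splits
the error of the transfer function into rank-one terms, and the zero pattern of
the triangular factors bounds each term by twice a Hankel singular value. There
is no induction over intermediate models, no all-pass embedding, and no storage
function, and the system need not be minimal.
\end{abstract}

\section{Introduction}
Let a linear time invariant (LTI) system
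\begin{equation}\label{eq:LTI}
\begin{aligned}
 \dot x(t) &= Ax(t)+Bu(t), \quad x(0)=X_0z_0,\\
 y(t) &= Cx(t)+Du(t)
\end{aligned}
\end{equation}
be given on $[0,\infty)$, with $A\in\R^{n\times n}$, $B\in\R^{n\times m}$,
$C\in\R^{p\times n}$, $D\in\R^{p\times m}$, and $X_0\in\R^{n\times q}$.
Throughout, $A$ is asymptotically stable, that is, its eigenvalues have negative
real part. The input $u\in\LL_2^m$ is any square integrable function and
$z_0\in\R^q$ is arbitrary. The task is to approximate $y$ by the output of a
reduced order model (ROM)
\begin{equation}\label{eq:ROM}
\begin{aligned}
 \dot x_r(t) &= A_rx_r(t)+B_ru(t), \quad x_r(0)=X_{0,r}z_0,\\
 y_r(t) &= C_rx_r(t)+Du(t)+F_rz_0\e^{-\alpha t}
\end{aligned}
\end{equation}
with $r$ states.

Schr\"oder and Voigt~\cite{SchV23} construct such a ROM from two parameters
$\alpha,\beta>0$. Their main theorem assumes that the Hankel singular values
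$\eta_j$ of an auxiliary system satisfy $\eta_r>\eta_{r+1}$ and that $-\alpha$
is not an eigenvalue of $A_r$. It asserts that $A_r$ is asymptotically stable,
that $y_r(0)=y(0)$, and that
\begin{equation}\label{eq:joint}
 \|y-y_r\|_{\LL_2}\le
 2(\eta_{r+1}+\cdots+\eta_n)\big(\|u\|_{\LL_2}+\beta\|z_0\|_2\big).
\end{equation}
A second ROM, with $r=k+\ell$ states, treats the input and the initial value
separately. Under the corresponding gap and eigenvalue conditions it satisfies
\begin{equation}\label{eq:sep}
 \|y-y_r\|_{\LL_2}\le 2(\sigma_{k+1}+\cdots+\sigma_n)\|u\|_{\LL_2}
 +2(\theta_{\ell+1}+\cdots+\theta_n)\|z_0\|_2,
\end{equation}
where $\sigma_j$ and $\theta_j$ are the Hankel singular values belonging to the
two parts.

After recalling the known proofs, we derive both results under their original
hypotheses, using only elementary linear algebra and Plancherel's theorem. We
then compare the arguments.

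\section{State of the Art}\label{sec:sota}
Nonzero initial values have been treated by translating the
state~\cite{BauBF14}, by enlarging the input matrix~\cite{HeiRA11}, and by
splitting the output~\cite{BeaGM17}. An estimator for the error of an already
computed ROM is given in~\cite{Lil22}. Here we review only what is needed for a
complete proof of~\eqref{eq:joint}.

\paragraph{Balanced truncation (BT)} starts from the Gramians of $[A,B,C]$, the
positive semidefinite solutions of
\begin{equation}\label{eq:lyap}
 AP+PA^\T+BB^\T=0,\qquad A^\T Q+QA+C^\T C=0.
\end{equation}
The Hankel singular values $\sigma_1\ge\cdots\ge\sigma_n\ge0$ are the square
roots of the eigenvalues of $PQ$. Let $\nu$ of them be positive and put
$\Sigma=\diag(\sigma_1,\ldots,\sigma_\nu)$. In the square root form of the
method~\cite{TomP87}, one factors $P=RR^\T$ and $Q=SS^\T$, takes a compact
singular value decomposition $S^\T R=Y\Sigma Z^\T$, and sets
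$V=RZ\Sigma^{-1/2}$ and $W=SY\Sigma^{-1/2}$. Then
\begin{equation}\label{eq:VW}
 W^\T V=I_\nu,\qquad PW=V\Sigma,\qquad QV=W\Sigma.
\end{equation}
For $r\le\nu$, let $V_r$ and $W_r$ consist of the first $r$ columns of $V$ and
$W$. As in~\cite{SchV23} we write
$[V_r,W_r,\sigma_1,\ldots,\sigma_n]=\BT(A,B,C,r)$. The reduced matrices are
\begin{equation}\label{eq:proj}
 A_r=W_r^\T AV_r,\qquad B_r=W_r^\T B,\qquad C_r=CV_r.
\end{equation}
Other biorthogonal bases of the ranges of $V_r$ and $W_r$ only change the
coordinates of the ROM. For $\sigma_r>\sigma_{r+1}$ there are two classical
theorems: $A_r$ is asymptotically stable, and for zero initial values
\begin{equation}\label{eq:classical}
 \|y-y_r\|_{\LL_2}\le2(\sigma_{r+1}+\cdots+\sigma_n)\|u\|_{\LL_2}.
\end{equation}

\paragraph{The proof of Schr\"oder and Voigt~\cite{SchV23}} passes to the state
$x(t)-X_0z_0\e^{-\alpha t}$, which starts at zero and is driven by an additional
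input. It quotes the two classical theorems for this system and then undoes the
shift in the ROM. Conversely, both classical theorems are contained in the case
$X_0=0$ of their result. The proofs of these theorems must therefore be counted
as part of the argument, and they are by far its larger part.

\paragraph{The frequency domain proofs of Enns~\cite{Enn84} and
Glover~\cite{Glo84}} are the original sources of~\eqref{eq:classical}. In the
textbook form of the first (see~\cite[Chap.~7]{ZhoDG96}
or~\cite[Sect.~3]{ReiDEG20}), the error is written as a product of three matrix
functions, the middle one being the inverse of a Schur complement of $sI-A$.
Expanding the outer two with the partitioned Lyapunov equations gives an
eigenvalue formula for the norm of the error. This formula is estimated when
only one distinct Hankel singular value is removed. The truncated system is
again stable and balanced, so the step can be repeated. Glover's approach rests
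on embedding error systems in all-pass systems.

\paragraph{The time domain proof} (see, e.\,g., \cite{SanR04,Red19,BorSF20})
also removes one value $\sigma$ at a time. In balanced coordinates, with the
reduced state padded by zeros, it differentiates the storage function
\begin{equation*}
 (x-x_r)^\T\Sigma(x-x_r)+\sigma^2(x+x_r)^\T\Sigma^{-1}(x+x_r).
\end{equation*}
After one Lyapunov equation is rewritten for $\Sigma^{-1}$ and a square is
completed, two residual terms cancel. Integration gives the bound $2\sigma$, and
induction gives~\eqref{eq:classical}.

\paragraph{The stability proof of Pernebo and Silverman~\cite{PerS82}} is needed
in addition to any of these. As presented in~\cite[Chap.~7]{ZhoDG96}, it first
confines the spectrum of $A_r$ to the closed left half-plane. The leading blocks
of the Lyapunov equations then show that an eigenspace for an imaginary
eigenvalue is invariant under the square of the reduced Gramian. Finally, the
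off-diagonal blocks lead to a Sylvester equation, which contradicts the
stability of $A$.

\section{Proposed Proof}
We first choose coordinates and then prove the main theorem of~\cite{SchV23}.
The bound~\eqref{eq:sep} follows from it.

\subsection{Choice of Coordinates}
A change of coordinates with an invertible $T\in\R^{n\times n}$ replaces
$A,B,C,X_0,P,Q,V_r,W_r$ by
\begin{equation*}
 T^{-1}AT,\quad T^{-1}B,\quad CT,\quad T^{-1}X_0,\quad T^{-1}PT^{-\T},\quad
 T^\T QT,\quad T^{-1}V_r,\quad T^\T W_r.
\end{equation*}
It affects neither $y$ nor any of the reduced matrices in this paper. For a
minimal system, the following standard lemma (cf.~\cite[Chap.~3]{ZhoDG96}) just
describes the balanced realization. We prove it in order to cover all other
systems as well.

\begin{lem}\label{lem:coord}
Let $A$ be asymptotically stable and
$[V_r,W_r,\sigma_1,\ldots,\sigma_n]=\BT(A,B,C,r)$ with $\sigma_r>0$. In suitable
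coordinates, $V_r=W_r=\begin{bsmallmatrix}I_r\\0\end{bsmallmatrix}$, both
Gramians are diagonal with leading block $\Sigma$, and
$P_{jj}Q_{jj}=\sigma_j^2$ for $j=1,\ldots,n$.
\end{lem}
\begin{proof}
Take $T=\begin{bmatrix}V&N\end{bmatrix}$, where the columns of $N$ are a basis
of $\ker W^\T$. Then
$T^{-1}V=T^\T W=\begin{bsmallmatrix}I_\nu\\0\end{bsmallmatrix}$.
By~\eqref{eq:VW} and symmetry, the new Gramians are $\diag(\Sigma,P_2)$ and
$\diag(\Sigma,Q_2)$. The blocks $P_2,Q_2$ are positive semidefinite and
$\tr(P_2Q_2)=\tr(PQ)-\tr\Sigma^2=0$, so $P_2Q_2=Q_2P_2=0$. Hence one orthogonal
change of the last $n-\nu$ coordinates diagonalizes both.
\end{proof}

\subsection{Joint Projection ROMs}
For $\alpha,\beta>0$, the joint projection ROM of~\cite{SchV23} uses
\begin{equation}\label{eq:BTjoint}
 \tB=\begin{bmatrix}B&\frac{1}{\beta\sqrt{2\alpha}}(A+\alpha I_n)X_0\end{bmatrix},
 \qquad [V_r,W_r,\eta_1,\ldots,\eta_n]=\BT\big(A,\tB,C,r\big).
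\end{equation}
It is the system~\eqref{eq:ROM} with $A_r,B_r,C_r$ from~\eqref{eq:proj} and
\begin{equation}\label{eq:XF}
 X_{0,r}=(A_r+\alpha I_r)^{-1}W_r^\T(A+\alpha I_n)X_0,\qquad
 F_r=CX_0-C_rX_{0,r}.
\end{equation}

\begin{theorem}[{\cite[Theorem~1]{SchV23}}]\label{thm:joint}
Suppose that $A$ is asymptotically stable, $\alpha,\beta>0$,
$\eta_r>\eta_{r+1}$, and $-\alpha$ is not an eigenvalue of $A_r$. Then $A_r$ is
asymptotically stable. For all $u\in\LL_2^m$ and $z_0\in\R^q$, the ROM given
by~\eqref{eq:BTjoint}, \eqref{eq:proj}, and~\eqref{eq:XF}
satisfies~\eqref{eq:joint} and $y_r(0)=y(0)$.
\end{theorem}

\begin{proof}
Use the coordinates of Lemma~\ref{lem:coord} for $[A,\tB,C]$. Its Gramians $P,Q$
are then diagonal with $P_{jj}Q_{jj}=\eta_j^2$, and $A_r$ is the leading
$r\times r$ block of $A$. For $\re s\ge0$ the matrix $M=sI_n-A$ is invertible,
and the Lyapunov equations give
\begin{equation}\label{eq:key}
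 QM+M^*Q\succeq C^\T C,\qquad PM^*+MP\succeq\tB\tB^\T,
\end{equation}
the differences being $2(\re s)Q$ and $2(\re s)P$. We argue in three steps.

\emph{Step 1: The transfer functions.} Put $H(s)=C(sI_n-A)^{-1}\tB$ and
$H_r(s)=C_r(sI_r-A_r)^{-1}W_r^\T\tB$. For all but finitely many $s$, no leading
principal minor of $M$ vanishes. Gaussian elimination then gives $M=LU$ with $L$
lower and $U$ upper triangular. We give each factor the same complex square root
$d_j$ of the $j$th pivot, so that both have the diagonal $d_1,\ldots,d_n$. Let
\begin{equation*}
 \phi_j=U^{-1}e_j,\qquad \psi_j=(L^*)^{-1}e_j,
\end{equation*}
where $e_j$ is the $j$th unit vector. Then $M^{-1}=\sum_{j=1}^n\phi_j\psi_j^*$.
The leading $r\times r$ blocks of $L$ and $U$ factor $sI_r-A_r$, so by
triangularity the first $r$ terms add up to $\diag\big((sI_r-A_r)^{-1},0\big)$.
Therefore
\begin{equation}\label{eq:sum}
 H(s)-H_r(s)=\sum_{j=r+1}^n(C\phi_j)\big(\tB^\T\psi_j\big)^*.
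\end{equation}
The two vectors
\begin{equation*}
 \phi_j=(*,\ldots,*,\,d_j^{-1},\,0,\ldots,0)^\T,\qquad
 M\phi_j=Le_j=(0,\ldots,0,\,d_j,\,*,\ldots,*)^\T
\end{equation*}
overlap only in position $j$. As $Q$ is diagonal, \eqref{eq:key} yields
\begin{equation}\label{eq:term}
 \|C\phi_j\|_2^2\le2\re(\phi_j^*QM\phi_j)
 =2Q_{jj}\re\big(d_j/\bar d_j\big)\le2Q_{jj}.
\end{equation}
The same argument for $M^*=U^*L^*$ gives $\|\tB^\T\psi_j\|_2^2\le2P_{jj}$. So the
$j$th term in~\eqref{eq:sum} has norm at most $2\sqrt{P_{jj}Q_{jj}}=2\eta_j$.
For all but finitely many $s$ with $\re s\ge0$ we conclude that
\begin{equation}\label{eq:Hbound}
 \|H(s)-H_r(s)\|_2\le2(\eta_{r+1}+\cdots+\eta_n).
\end{equation}

\emph{Step 2: Stability.} Fix any $s$ with $\re s\ge0$. Let $\cX\subset\CC^n$ be
the span of $e_1,\ldots,e_r$; both $\cX$ and $\cX^\perp$ are invariant under $P$
and $Q$. The kernel of $sI_r-A_r$, padded by zeros, is
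$\cK=\{v\in\cX: Mv\in\cX^\perp\}$. We have to show that $\cK=\{0\}$.

For $v\in\cK$ we have $v^*QMv=0$. Since $QM+M^*Q$ is positive semidefinite, it
annihilates $v$, that is, $M^*Qv=-QMv$. Thus $w=Qv$ satisfies $w\in\cX$ and
$M^*w\in\cX^\perp$, and the same reasoning for $PM^*+MP$ gives $MPw=-PM^*w$.
Together,
\begin{equation*}
 M(PQv)=PQ(Mv)\qquad\text{for all }v\in\cK.
\end{equation*}
In particular $PQ$ maps $\cK$ into itself. If $\cK\ne\{0\}$, it contains an
eigenvector $v$ of $PQ$, and $Mv\ne0$ is an eigenvector for the same eigenvalue.
This eigenvalue is at least $\eta_r^2$ because $v\in\cX$, and at most
$\eta_{r+1}^2$ because $Mv\in\cX^\perp$. This contradicts $\eta_r>\eta_{r+1}$.

\emph{Step 3: The initial value.} Both systems are now known to be
asymptotically stable, so their outputs lie in $\LL_2^p$. We denote Laplace
transforms by a hat and evaluate them almost everywhere on the imaginary axis.
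Let $g(t)=\begin{bsmallmatrix}u(t)\\ \beta\sqrt{2\alpha}\,\e^{-\alpha t}z_0
\end{bsmallmatrix}$. Insert the identity
\begin{equation*}
 (sI_n-A)^{-1}X_0=\frac{1}{s+\alpha}
 \Big(X_0+(sI_n-A)^{-1}(A+\alpha I_n)X_0\Big)
\end{equation*}
into $\hat y=C(sI_n-A)^{-1}(B\hat u+X_0z_0)+D\hat u$. Do the same for the ROM,
where $(A_r+\alpha I_r)X_{0,r}=W_r^\T(A+\alpha I_n)X_0$. The results are
\begin{equation*}
 \hat y=H\hat g+D\hat u+\frac{CX_0z_0}{s+\alpha},\qquad
 \hat y_r=H_r\hat g+D\hat u+\frac{(C_rX_{0,r}+F_r)z_0}{s+\alpha}.
\end{equation*}
By~\eqref{eq:XF} we have $C_rX_{0,r}+F_r=CX_0$. This gives $y_r(0)=y(0)$
directly from~\eqref{eq:LTI} and~\eqref{eq:ROM}, and it gives
$\hat y-\hat y_r=(H-H_r)\hat g$. Since
\begin{equation*}
 \|g\|_{\LL_2}=\big(\|u\|_{\LL_2}^2+\beta^2\|z_0\|_2^2\big)^{1/2}
 \le\|u\|_{\LL_2}+\beta\|z_0\|_2,
\end{equation*}
the bound~\eqref{eq:joint} follows from~\eqref{eq:Hbound} and Plancherel's
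theorem.
\end{proof}

\begin{remark}\label{rem:classical}
For $X_0=0$ the ROM is that of standard BT and does not depend on $\alpha$. We
may then pick any $\alpha>0$ for which $A_r+\alpha I_r$ is invertible. So the
argument also proves both classical theorems of Section~\ref{sec:sota}.
\end{remark}

\subsection{Separate Projection ROMs}
The second ROM of~\cite{SchV23} adds the outputs of two decoupled models. One is
the standard BT model of order $k$ for~\eqref{eq:LTI} with zero initial value,
with Hankel singular values $\sigma_j$. The other is the joint projection ROM of
order $\ell$ for~\eqref{eq:LTI} with $B=0$, $D=0$, and $\beta=1$. We write
$A'_\ell$ for its state matrix and $\theta_j$ for the Hankel singular values of
$\big[A,\frac{1}{\sqrt{2\alpha}}(A+\alpha I_n)X_0,C\big]$.

\begin{theorem}[{\cite[Theorem~2]{SchV23}}]
Suppose that $A$ is asymptotically stable, $\alpha>0$, $\sigma_k>\sigma_{k+1}$,
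$\theta_\ell>\theta_{\ell+1}$, and $-\alpha$ is not an eigenvalue of $A'_\ell$.
Then the separate projection ROM is asymptotically stable. For all
$u\in\LL_2^m$ and $z_0\in\R^q$ it satisfies~\eqref{eq:sep} and $y_r(0)=y(0)$.
\end{theorem}
\begin{proof}
The output $y$ is the sum of the outputs for $z_0=0$ and for $u=0$. Apply
Theorem~\ref{thm:joint} to each, to the first as in
Remark~\ref{rem:classical}, and use the triangle inequality.
\end{proof}

\subsection{Discussion of Repeated Hankel Singular Values}\label{sec:repeated}
The classical proofs allow a repeated Hankel singular value to be counted only
once. The theorems above do not claim or need this refinement, but the
factorization of Step~1 yields it too.

\begin{lem}
In the setting of Step~1, let $J$ be a set of consecutive indices with
$\eta_j=\eta>0$ for all $j\in J$. Then
$\big\|\sum_{j\in J}(C\phi_j)(\tB^\T\psi_j)^*\big\|_2\le2\eta$.
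\end{lem}
\begin{proof}
Let $\Phi$ and $\Psi$ have the columns $\phi_j$ and $\psi_j$, $j\in J$. Put
$K=(U_{JJ}^*)^{-1}L_{JJ}$, where the subscript selects the diagonal block for
$J$. Triangularity and $P_{JJ}=Q_{JJ}=\eta I$ give $\Phi^*QM\Phi=\eta K$ and
$\Psi^*PM^*\Psi=\eta K^{-1}$. For a unit vector $a$, set $z=\Psi^*\tB a$ and
$\tau=\re(z^*Kz)$. By~\eqref{eq:key},
\begin{equation*}
 \|C\Phi z\|_2^2\le2\eta\tau,\qquad \|\tB^\T\Psi Kz\|_2^2\le2\eta\tau.
\end{equation*}
The second estimate gives $\tau=\re(a^*\tB^\T\Psi Kz)\le\sqrt{2\eta\tau}$, so
$\tau\le2\eta$. The first then gives $\|C\Phi\Psi^*\tB a\|_2\le2\eta$.
\end{proof}

\section{Evaluation}
We compare the three steps with their counterparts in Section~\ref{sec:sota} and
indicate what each owes to earlier work.

The main simplification is Step~1, which we have not seen elsewhere. Its closest
relative is the proof of Enns: the $j$th term of~\eqref{eq:sum} is the
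difference between the truncations of orders $j$ and $j-1$, and the pivot
$d_j^2$ is the corresponding Schur complement. Here, however, none of these
quantities is computed. The partitioned Lyapunov equations, the two expansions,
and the eigenvalue formula are all replaced by the single
line~\eqref{eq:term}. One factorization supplies all terms at once, so nothing
has to be proved about intermediate models. In contrast to the time domain proof,
there is no function to guess and no cancellation to verify. The two Gramians
are used separately and never inverted, so uncontrollable and unobservable
states need not be removed first. Step~1 also uses neither the gap
$\eta_r>\eta_{r+1}$ nor the stability of $A_r$.

Step~2 is the invariant subspace argument of Pernebo and Silverman in condensed
form. Because the matrices are not partitioned, the one relation $MPQv=PQMv$
contains both the invariance of the eigenspace and the Sylvester equation. It
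also treats the whole closed right half-plane at once.

Step~3 is the decaying shift of Schr\"oder and Voigt, written as a resolvent
identity. The auxiliary input $g$ is theirs. Applying the identity to both
models avoids forming the shifted systems and transforming back.

\section{Concluding Remarks}
We have proved the two theorems of~\cite{SchV23} under their original hypotheses
and without quoting the classical theorems on balanced truncation. Once the
Gramians are diagonal, the error bound and the stability of the ROM both come
from testing~\eqref{eq:key} on a vector $v$ whose support barely meets that of
$Mv$, and doing the same for $M^*$. One common index gives the error bound, and
no common index gives stability. The argument relies on time invariance. For
time-varying systems, the time domain method of~\cite{SanR04} keeps its
advantage.

\end{document}
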